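# Sampling Creates Spectral Gaps: Low-rank Approximation of Sub-Gaussian Data without a Gap Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly convergent methods for low-rank approximation need a gap in the spectrum. We prove that sampled data supply one. Let the columns of $X\in\mathbb R^{d\times n}$ be i.i.d. and sub-Gaussian, with arbitrary covariance and arbitrary dependence among coordinates. Let $r$ be the effective rank of the covariance at level $k$. If $p\ge k\,\mathrm{polylog}(nd)$ and $n\ge(r+p)\,\mathrm{polylog}(nd)$, then with high probability the singular values of $X$ satisfy

$$
\frac{\sigma_k-\sigma_{p+1}}{\sigma_k}=\tilde\Omega\left(\frac{p^{2/3}}{(r+p)^{1/6}\sqrt n}\right).
$$

Isotropic Gaussian data attain these exponents. Consequently, for such data with $n\ge r\,\mathrm{polylog}(nd)$, a rank-$k$ approximation of precision $\epsilon$ can be computed in time $\tilde O(nd\,k^{2/3}r^{1/3})$. The dependence on $1/\epsilon$ is polylogarithmic, no gap is assumed, and fast matrix multiplication is not used. The corresponding worst-case bound is $\tilde O(nd\,r)$.

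## 1 Introduction

In *low-rank approximation* the input is a matrix $X\in\mathbb R^{d\times n}$, whose columns $x_1,\dots,x_n$ are data points. The task is to find a rank-$k$ orthogonal projection $\Pi$ that makes $\|X-\Pi X\|_\xi$ nearly minimal, in the Frobenius or the spectral norm. The optimum is the truncated SVD $X_k$. We study the high-precision regime, in which the runtime may depend only polylogarithmically on $1/\epsilon$. The relevant parameters are

$$
G_{k,p+1}=\frac{\sigma_k-\sigma_{p+1}}{\sigma_k},\qquad \hat r=k+\frac{\|X-X_k\|_F^2}{\sigma_k^2}.
$$

Three kinds of results bear on this regime.

1. **Gap-dependent algorithms.** Gonen and Shalev-Shwartz [13] combine oversampling, stochastic shift-and-invert preconditioning and acceleration. Their runtime is
$$\tilde O\Big(nd\,\big(1+(\hat r/n)^{1/4}G_{k,p+1}^{-1/2}\big)\,\mathrm{poly}(p)\Big).\tag{1}$$
They motivate oversampling empirically: in practice, some $p$ comparable to $k$ tends to give a useful gap.
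2. **Gap-independent algorithms.** The choice $p=\lceil 2\hat r\rceil$ always gives a constant gap, so block Power iteration runs in time $\tilde O(nd\,\hat r)$. For worst-case inputs accessed through matrix-vector products, linear dependence on $\hat r$ is unavoidable [6].
3. **Gaps of random matrices.** For standard Gaussian columns, $G_{k,p+1}$ is of order $p^{2/3}d^{-1/6}n^{-1/2}$ when $2k\le p\le d/2$ and $n\ge d$. Substituting this into (1) cancels the powers of $n$ inside the parentheses and leaves $d^{1/3}$.

We show that the Gaussian gap is the smallest one, up to logarithmic factors, among all sub-Gaussian distributions of the same effective rank. For this class, the empirical observation of [13] is therefore a theorem, and the gap can be removed from (1).

The proof derives the gap from the speed of the algorithm. Here is the heuristic for $k=1$. Scale $A=XX^\top/n$ to have norm about one, and let $R=(\lambda I-A)^{-1}$, where $\lambda$ lies at distance $\eta$ above the spectrum. Preconditioning and acceleration approximate $R$ by a polynomial in the matrices $x_ix_i^\top$ of degree about $T=(r/n)^{1/4}\eta^{-1/2}$. The total influence of the samples on such a polynomial is at most $T\|R\|_F^2$. On the other hand, one sample changes $R$ by a rank-one matrix of norm about $\|R\|_F^2/n$, so the total influence is about $\|R\|_F^4/n$. Hence $\|R\|_F^2\lesssim nT$, and at most about $n\eta^2T$ eigenvalues lie within $\eta$ of the top. Setting this count equal to $p$ gives the claimed gap.

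Two obstacles separate this heuristic from a proof. The top of the spectrum can fluctuate by much more than $\eta$, and for $k>1$ there can be eigenvalues far above the region of interest. In both cases the polynomial is exponentially large. We overcome them with an influence bound for polynomials divided by a slowly varying weight, which we apply to the minors of the resolvent.

### 1.1 Our Results

A random vector $x$ with $\Sigma=\mathbb E\,xx^\top$ is *$K$-sub-Gaussian* if $\mathbb E\,e^{\langle x,u\rangle}\le e^{K^2u^\top\Sigma u/2}$ for all $u$. One example is an arbitrary mixture of centered Gaussians whose covariances are all at most $K^2\Sigma$. Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\Sigma$. We assume $\mu_k>0$ and fix any

$$r\ \ge\ k+\sum_{j>k}\mu_j/\mu_k .$$

The right-hand side is the effective rank at level $k$.

**Theorem 1.** *For every $K$ there are $c,C>0$ such that the following holds. Let the columns of $X$ be i.i.d. and $K$-sub-Gaussian. If $p\ge Ck\log^7(nd)$ and $n\ge C(r+p)\log^{10}(nd)$, then with probability at least $1-(nd)^{-10}$,*

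$$G_{k,p+1}\ \ge\ \frac{c\,p^{2/3}}{(r+p)^{1/6}\,\sqrt n\,\log^2(nd)} .$$

**Theorem 2.** *Let the columns of $X$ be i.i.d. and $K$-sub-Gaussian, with $K$ constant and $n\ge Cr\log^{17}(nd)$. Given $X,k,K,r$ and $\epsilon\in(0,1)$, one can find with high probability a rank-$k$ orthogonal projection $\hat\Pi$ such that*

$$\|X-\hat\Pi X\|_\xi^2\le\|X-X_k\|_\xi^2+\epsilon\,\sigma_k^2\tag{2}$$

*in both the Frobenius and the spectral norm, in time $\tilde O(nd\,k^{2/3}r^{1/3})$.*

We make three remarks.

*Accuracy.* Neither theorem assumes a gap in $\Sigma$. If $\sigma_{k+1}>0$, scaling $\epsilon$ by $\sigma_{k+1}^2/\sigma_k^2$ turns (2) into a $(1+\epsilon)$ relative-error bound at polylogarithmic cost.

*Sharpness.* Take standard Gaussian columns, so that $r=d$, and let $2d\le n\le d^{O(1)}$ and $p\le d/2$. Eigenvalue rigidity [4, Theorem 2.10] gives $G_{k,p+1}\le d^{o(1)}p^{2/3}d^{-1/6}n^{-1/2}$ with high probability. Thus the exponents in Theorem 1 cannot be improved.

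*Scope.* We do not claim that Theorem 2 is optimal among all algorithms. It improves on $\tilde O(nd\,r)$ by a factor of $(r/k)^{2/3}$ using classical arithmetic. Block Power iteration with fast matrix multiplication can be asymptotically faster in some regimes. We also leave open whether sub-Gaussian tails are necessary.

### 1.2 Related work

The stochastic shift-and-invert method is due to Garber et al. [11]. It was extended to $k>1$ in [13] and by Allen-Zhu and Li [1], and refined for numerically sparse data in [14]. These runtimes depend polynomially on an inverse gap or on $1/\epsilon$. The same holds for block Krylov methods [19] and for the distributed algorithm for i.i.d. data in [12]. Worst-case lower bounds in the matrix-vector model appear in [6, 24].

Gap estimates at the scale of Theorem 1 are usually derived from local laws. These are available for linear images of vectors with independent coordinates, at regular edges of the limiting spectrum [4, 17]. Extensions to dependent coordinates assume concentration of quadratic forms [9] or, for Wigner-type matrices, flatness and decay of correlations [2]. Sub-Gaussianity does not imply these conditions, as Gaussian mixtures show. Anti-concentration bounds for individual gaps, such as [20], use independent entries. An asymptotic statement about gaps of order $n^{-1/2}$, under a nondegeneracy condition, appears in [22]. Our argument never identifies a limiting spectrum.

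Several ingredients are borrowed. Preconditioning by a statistically close covariance is used in [12]. Chebyshev polynomials were applied to the spectral edge by Feldheim and Sodin [10]. The barrier potential comes from Batson, Spielman and Srivastava [3], and its use with random updates from Srivastava and Vershynin [23]. Conjugation by an exponential weight goes back to Combes and Thomas [7]. Bordenave, Lugosi and Zhivotovskiy [5] deduce the noise sensitivity of the top eigenvector of a Wigner matrix from spectral estimates. We argue in the opposite direction.

**Organization.** Section 2 collects notation and known tools. Section 3 proves both theorems from four lemmas, whose proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

For symmetric $B$, $\lambda_j(B)$ is the $j$-th largest eigenvalue, and $B=B_+-B_-$ is the decomposition into positive and negative parts. We write $T_m$ for the Chebyshev polynomial, so $T_m(\cosh\theta)=\cosh m\theta$, and $e_j$ for the $j$-th elementary symmetric polynomial.

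The matrix of $q\times q$ minors of $B$ is $B^{\wedge q}$. It satisfies $(B_1B_2)^{\wedge q}=B_1^{\wedge q}B_2^{\wedge q}$ and $\|B^{\wedge q}\|_F^2=e_q(\sigma_1(B)^2,\sigma_2(B)^2,\dots)$. These and the other matrix facts we use are in [15].

The constants $c,C>0$ depend only on $K$ and may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, $1/\epsilon$, $\sigma_1/\sigma_k$ and the inverse gap. We assume $n,d\ge2$, and runtimes count arithmetic operations.

### 2.2 Sub-Gaussian vectors

Let $y$ be $K$-sub-Gaussian with covariance $\Gamma$. For $B\succeq0$ and any positive $b\ge\|\Gamma^{1/2}B\Gamma^{1/2}\|$,

$$\Pr[y^\top By>u]\le\exp\left(-\frac{u-2K^2\operatorname{tr}(\Gamma B)}{4K^2b}\right).\tag{3}$$

Indeed, Gaussian linearization as in [16] gives $\mathbb E\,e^{sy^\top By}\le\det(I-2sK^2\Gamma B)^{-1/2}\le e^{2sK^2\operatorname{tr}(\Gamma B)}$ for $s=1/(4K^2b)$.

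Let $\hat\Gamma$ be the sample covariance of $n$ independent copies of $y$, and let $u\ge1$. By [18, Theorem 9], with probability at least $1-e^{-u}$,

$$\|\hat\Gamma-\Gamma\|\le C\big(\sqrt{\|\Gamma\|v}+v\big),\qquad v=\frac{\operatorname{tr}\Gamma+u\|\Gamma\|}{n}.\tag{4}$$

### 2.3 Degree and influence

Let $F$ be a complex matrix-valued function of independent random variables, and let $\mathbb E_i$ average over the $i$-th variable. Put

$$\|F\|_{L^2}^2=\mathbb E\|F\|_F^2,\qquad \operatorname{Inf}(F)=\sum_i\|F-\mathbb E_iF\|_{L^2}^2 .$$

We say $F$ has *degree at most $\ell$* if it is a sum of square-integrable functions, each depending on at most $\ell$ variables. Such functions form an invariant subspace of the self-adjoint operator $\mathcal L=\sum_i(I-\mathbb E_i)$, on which its spectrum lies in $\{0,\dots,\ell\}$ [21, Chapter 8].

We also use the Crouzeix–Palencia theorem [8]. If $\mathcal B$ is a bounded operator and $g$ is a rational function with no pole in the closure of its numerical range, then $\|g(\mathcal B)\|$ is at most $1+\sqrt2$ times the supremum of $|g|$ on that range.

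### 2.4 Linear system solvers and deflation

**Theorem 3** ([11]; see [13, Theorem 3]). *Let $Y\in\mathbb R^{d\times n}$ and $\zeta>\|Y\|^2$. With high probability, accelerated SVRG solves a system in $\zeta I-YY^\top$ to relative accuracy $\epsilon$ in time*

$$\tilde O\left(nd+n^{3/4}d\,\frac{(\|Y\|_F\|Y\|)^{1/2}}{(\zeta-\|Y\|^2)^{1/2}}\right).$$

**Theorem 4** ([1, Theorems 3.1 and 4.1]). *Let $B\succ0$, $p<d$ and $\gamma\in(0,1/2)$. LazySVD computes orthonormal vectors $v_1,\dots,v_p$. Write $V_s=[v_1,\dots,v_s]$ and $B_s=(I-V_sV_s^\top)B(I-V_sV_s^\top)$. With high probability,*

$$\|B_p\|\le\frac{\lambda_{p+1}(B)}{1-\gamma},\qquad(1-\gamma)\lambda_s(B)\le v_s^\top Bv_s\le\frac{\lambda_s(B)}{1-\gamma}\quad(s\le p).$$

*Computing $v_{s+1}$ takes $\tilde O(1)$ approximate solves in matrices $\zeta I-B_s$ with $\zeta-\|B_s\|=\Omega(\gamma\zeta)$. Here the logarithmic factors also involve $1/\gamma$ and $\lambda_1(B)/\lambda_{p+1}(B)$.*

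## 3 Influence-based Approach to Spectral Gaps

Scale the distribution so that $\mu_k=1$. Then $r\ge\sum_j\min\{1,\mu_j\}$. Set

$$t=\lceil C_1\log(nd)\rceil,\qquad\rho=C_2(r+p),\qquad\delta=\sqrt{\rho/n}.$$

The constants $C_1,C_2$ are large, and $C_1$ is chosen last. The generic constants in the estimates below do not depend on $C_1$. By taking the constant in Theorem 1 large enough, we may assume

$$p\ge Ckt^7,\qquad\delta\le c\,t^{-5}.\tag{5}$$

It is convenient to work with $2n$ independent *slots* $(b_i,x_i)$, where $b_i\in\{0,1\}$ is an independent fair coin. Slot $i$ is *empty* if $b_i=0$. Put $A=\frac1n\sum_{i\le2n}b_ix_ix_i^\top$. Exactly $n$ slots are empty with probability at least $1/(2\sqrt n)$, and conditionally on this event $A$ is distributed as $XX^\top/n$. Failure probabilities therefore transfer to the original model at a cost of $2\sqrt n$.

### 3.1 Preconditioning

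Fix a deterministic shift $\lambda\in[1/2,2]$ and define

$$D=|\Sigma-\lambda I|+\delta I,\qquad y_i=D^{-1/2}x_i,\qquad H=D^{-1/2}(A-\lambda I)D^{-1/2}.$$

Filling an empty slot adds $yy^\top/n$ to $H$, where $y$ is $K$-sub-Gaussian with covariance $\Gamma=D^{-1}\Sigma$. Let $\bar H=\mathbb EH=D^{-1}(\Sigma-\lambda I)$, and let $\Pi_0$ project onto the eigenvectors of $\Sigma$ with $|\mu_j-\lambda|\le\delta$. Working in the eigenbasis of $\Sigma$ gives

$$\|\Gamma\|\le\frac2\delta,\quad\operatorname{tr}\Gamma\le\frac{8r}\delta,\quad\Gamma\succeq\frac{\Pi_0}{8\delta},\quad\frac{I-\Pi_0}4\preceq\bar H^2\preceq I,\quad H\succeq-\frac2\delta I.\tag{6}$$

Let $\mathcal E$ be the event that $\|H-\bar H\|\le1/4$ and at least $n/2$ slots are empty. Apply (4) to the vectors $\sqrt2\,b_iy_i$ with $u=c\rho$, and Hoeffding's inequality to the coins. For large $C_2$ this gives

$$\Pr[\mathcal E^c]\le2e^{-c\rho}.\tag{7}$$

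Let $N(a)$ be the number of eigenvalues of $H$ that are at least $-a$. The core of the proof is a bound on $N(a)$ at a single scale.

**Proposition 1.** *There is a constant $C_3$ such that the following holds for every $a$ with $(kt^4/\rho)^{2/3}\le a\le1/8$. The probability that $\mathcal E$ holds together with*

$$\lambda_k(H)\le0,\qquad\operatorname{tr}\big(\Gamma(aI+H_-)^{-1}\big)\le\frac n{32K^2t^2},\qquad N(a)>C_3t^3\rho a^{3/2}\tag{8}$$

*is at most $e^{-t}$.*

The middle condition will be removed by induction on the scale.

### 3.2 A function of small influence

Fix $a$ as in Proposition 1, and set

$$q=kt,\quad m=\lceil t/\sqrt a\rceil,\quad h_*=\cosh\frac t{2m}-1,\quad z=\cosh\frac{t+\mathrm i\pi/2}m-1 .$$

We may assume $d\ge3q$, since otherwise the last condition in (8) is impossible. The bounds $m\le2t/\sqrt a$ and $\rho a^{3/2}\ge kt^4$ give

$$qm^2\le2\rho/t,\qquad qmt\le\rho/t.\tag{9}$$

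Taylor expansion gives

$$\frac1{m^2}\le h_*\le\frac{t^2}{3m^2}\le\operatorname{Re}z,\qquad|z|\le2a,\qquad\operatorname{Im}z\ge\frac1{m^2}.\tag{10}$$

Define $R=(zI-H)^{-1}$ and $Z=\Pi_0R\,\Pi_0$. Both are complex symmetric and have norm at most $m^2$. We will bound the influence of a scalar multiple of $Z^{\wedge q}$ using the next lemma, which holds on any product space.

**Lemma 1 (weighted influence bound).** *Let $P$ be a function of $n'$ independent variables, of degree at most $\ell$, where $\ell\ge1$. Suppose $\|P\|_{L^2}\le\exp(2^t)$ for an integer $t\ge1$. Let $w\ge0$ satisfy, almost surely and for every $i$,*

$$\mathbb E_i[e^{2w}]\;\mathbb E_i[e^{-2w}]\le1+L^2/n' .$$

*Then, for an absolute constant $C$,*

$$\operatorname{Inf}(e^{-w}P)\le Ct^2(\ell+L^2)\big(\|e^{-w}P\|_{L^2}^2+1\big).$$

The norm of $P$ enters only through its double logarithm. This is what allows $P$ to be exponentially large.

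#### 3.2.1 The weight

Let

$$\phi(h)=2\log T_m(1+\max\{h,0\}),\qquad\Psi(B)=\sum_{j\le3q}\phi(\lambda_j(B)).$$

The function $\phi$ is nonnegative and nondecreasing. It is $2m^2$-Lipschitz, because $T_m'/T_m$ decreases on $[1,\infty)$ from the value $m^2$.

When many eigenvalues crowd together, a single sample can change $\Psi(H)$ too much. We therefore regularize it with a barrier:

$$\mathcal M=\Big\{M\succ0:\operatorname{tr}(\Gamma M^{-1})\le\frac n{8K^2}\Big\},\qquad w=w(H)=\inf_{M\in\mathcal M}\Psi(H+M).$$

By monotonicity, $w\ge\Psi(H)\ge0$.

**Lemma 2.** *The weight $w$ satisfies the hypothesis of Lemma 1 with $n'=2n$ and $L^2=Cq^2m^4/\rho$.*

#### 3.2.2 The polynomial

Let $f(h)=T_m(1+h)^2/\sinh^2t$. The point $z$ was chosen so that $f(z)=-1$, which makes $\det(I+f(H))\,R^{\wedge q}$ a polynomial in $H$. Its degree is large. However, $f$ is tiny on $[-2,h_*]$, so the expansion of the determinant can be truncated when few eigenvalues exceed $h_*$.

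Let $\mathcal A$ be the event that $\mathcal E$ holds and some $M\in\mathcal M$ has $\lambda_q(H+M)\le h_*$. Define

$$s=\mathbf 1_{\mathcal A}\;e^{-w}\det(I+f(H)),\qquad F=s\,Z^{\wedge q}.$$

**Lemma 3.** *We have $0\le s\le2$. Moreover, there is a function $P$ of degree at most $6qm$ such that $\|P\|_{L^2}\le\exp(2^t)$ and $\|F-e^{-w}P\|_{L^2}\le1/n$.*

Any function $F'$ of the slots has $\operatorname{Inf}(F')\le2n\|F'\|_{L^2}^2$. Lemmas 1–3 therefore give the following bound.

**Corollary 1.** $\operatorname{Inf}(F)\le Ct^2\,(qm+q^2m^4/\rho)\,(\|F\|_{L^2}^2+1)$.

### 3.3 Counting eigenvalues

The next lemma says that if $\|Z\|_F$ is large, one new sample rotates $Z^{\wedge q}$ noticeably.

**Lemma 4.** *Fix a configuration in $\mathcal A$ with $\|Z\|_F^2\ge Cqm^4$, for a large enough constant $C$. Let $Z'$ be the value of $Z$ after an empty slot is filled with a fresh sample $y$. Then*

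$$\mathbb E_y\,\min_{\alpha\in\mathbb C}\|Z^{\wedge q}-\alpha Z'^{\wedge q}\|_F^2\ \ge\ \frac{c\,q\,\|Z\|_F^2}{n\rho}\,\|Z^{\wedge q}\|_F^2 .$$

**Proof (of Proposition 1).**

*An upper bound on $\|F\|_{L^2}$.* Let $S=C't^2(\rho m+qm^4)$ for a large constant $C'$. Write $\|F\|_{L^2}^2=U+V$, where $U$ is the contribution of the event $\{\|Z\|_F^2\ge S\}$ and $V$ is the rest. Since $e_q\le e_1^q/q!$ on nonnegative arguments, $V\le4S^q/q!$.

The variance over slot $i$ is half the expected squared distance between two independent draws of that slot. Keeping only the pairs in which exactly one draw is empty gives

$$\operatorname{Inf}(F)\ge\frac12\,\mathbb E\sum_{i:\,b_i=0}\mathbb E_y\|F^{i\leftarrow y}-F\|_F^2,$$

where $F^{i\leftarrow y}$ is the value after filling slot $i$. That value is a scalar multiple of $Z'^{\wedge q}$. Also, $F$ vanishes outside $\mathcal A$, and on $\mathcal A$ at least $n/2$ slots are empty. Lemma 4 thus gives $\operatorname{Inf}(F)\ge c\,(qS/\rho)\,U$.

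For large $C'$, comparison with Corollary 1 yields $2U\le U+V+1$. Hence

$$\|F\|_{L^2}^2\le2V+1\le9\,(eS/q)^q.\tag{11}$$

*A lower bound on $s$.* Suppose now that $\mathcal E$ and (8) hold, and put $M=m^{-2}I+H_-$. Since $m^{-2}\ge a/(4t^2)$, the middle condition of (8) gives $M\in\mathcal M$. We have $H+M=m^{-2}I+H_+$, and $H_+$ has rank less than $k$. So $\mathcal A$ holds by (10), and $w\le\Psi(H)+6q$.

Each positive eigenvalue $h$ of $H$ has $1+f(h)\ge e^{\phi(h)-2t}$. Therefore $\det(I+f(H))\ge e^{\Psi(H)-2q}$, and $s\ge e^{-8q}$.

*A lower bound on $Z^{\wedge q}$.* Let $Q$ project onto the eigenvectors of $H$ with eigenvalues in $[-a,0]$. Its rank is at least $N(a)-k$. A unit vector $u$ in its range has $\|\bar Hu\|\le a+1/4\le3/8$, so $\|\Pi_0u\|^2\ge7/16$ by (6).

By (10), $\operatorname{Re}\frac1{z-h}$ is positive for $h\le0$ and is at least $c/a$ on $[-a,0]$. The Hermitian part of $Z$ therefore dominates $(c/a)\Pi_0Q\Pi_0$ minus a matrix of rank less than $k$. It has at least $N(a)-2k\ge N(a)/2$ eigenvalues that are at least $c/a$. The $j$-th singular value of a matrix is at least the $j$-th eigenvalue of its Hermitian part, so

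$$\|F\|_F^2\ge e^{-16q}\binom{\lceil N(a)/2\rceil}q\Big(\frac ca\Big)^{2q}\ge\Big(\frac{c\,C_3t^3\rho a^{3/2}}{qa^2}\Big)^q .$$

Finally, $Sa^2\le C(t^3\rho a^{3/2}+kt^7)\le Ct^3\rho a^{3/2}$. By (11) and Markov's inequality, the probability in question is at most $9(C/C_3)^q$. This is at most $e^{-t}$ for large $C_3$. ∎

**Proof (of Theorem 1).** Define $a_0$ by $C_3t^3\rho a_0^{3/2}=p$. By (5), it lies in the range allowed by Proposition 1. Let $a_j=2^ja_0$ for $0\le j\le j_*$, where $a_{j_*}\in(1/16,1/8]$. Put $\eta=a_0\delta$, and take a grid of shifts in $[1/2,2]$ that contains both endpoints and has spacing at most $\eta/2$.

Only $\mathrm{poly}(n)$ pairs $(\lambda,a_j)$ are needed. By (7) and Proposition 1, with probability at least $1-(nd)^{-12}$ the event $\mathcal E$ holds for every shift and (8) fails for every pair. Assume this from now on.

*Choosing the shift.* At $\lambda=1/2$ we have $\lambda_k(\bar H)\ge1/2$, and at $\lambda=2$ we have $\lambda_k(\bar H)\le-1/2$. By $\mathcal E$ and Sylvester's law of inertia, $1/2<\lambda_k(A)<2$. Choose a grid point with $\lambda-\eta/2\le\lambda_k(A)\le\lambda$. Then $\lambda_k(H)\le0$.

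*Induction on the scale.* We claim that $N(a_j)\le C_3t^3\rho a_j^{3/2}$ for all $j$. Suppose this holds for all indices larger than $j$. Splitting the spectrum of $H$ at the points $-a_i$, $i>j$, gives

$$\operatorname{tr}\big(\Gamma(a_jI+H_-)^{-1}\big)\le16\operatorname{tr}\Gamma+\|\Gamma\|\sum_{i>j}\frac{2N(a_i)}{a_i}\le\frac{Ct^3\rho}\delta=Ct^3\delta n .$$

This includes the base case $j=j_*$, where the sum is empty. By (5), the middle condition of (8) holds at $a_j$. The first condition holds too, so the last must fail. This proves the claim, and in particular $N(a_0)\le p$.

*Conclusion.* We may assume $p<d$, since otherwise $G_{k,p+1}=1$. Suppose $\lambda_{p+1}(A)\ge\lambda-\eta$. Then on a subspace of dimension $p+1$ we have $u^\top(A-\lambda I)u\ge-\eta\|u\|^2\ge-a_0\,u^\top Du$. This gives $N(a_0)\ge p+1$, a contradiction. Hence $\lambda_k(A)-\lambda_{p+1}(A)\ge\eta/2$. Returning to the original model, with probability at least $1-(nd)^{-10}$,

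$$G_{k,p+1}\ge\frac{\lambda_k(A)-\lambda_{p+1}(A)}{2\lambda_k(A)}\ge\frac\eta8\ge\frac{c\,p^{2/3}}{t^2\rho^{1/6}\sqrt n}.\qquad∎$$

### 3.4 The Algorithm

Substituting Theorem 1 into (1) gives the runtime $\tilde O(nd\,r^{1/3}\mathrm{poly}(k))$. To obtain Theorem 2 we need a version of (1) that is linear in $p$. Algorithm 1 obtains it by following LazySVD with a rational Krylov step.

> **Algorithm 1: Deflation followed by rational Krylov refinement**
>
> **Input:** $X$, integers $k<p<\min\{n,d\}$, a number $0<G\le G_{k,p+1}$, and $\epsilon$.
>
> 1. Compute $\tau\in[\sigma_k^2/2,\,2\sigma_k^2]$ by block Power iteration [19, Theorem 1].
> 2. Run LazySVD on $XX^\top+\tau I$ with $\gamma=G/100$ to obtain $V=[v_1,\dots,v_p]$.
> 3. Set $Y=(I-VV^\top)X$, $\ \hat\lambda=\|X^\top v_k\|^2$ and $b=(1-G/2)\hat\lambda$.
> 4. Set $\zeta_i=b+2^{i-1}G\hat\lambda$ for $i=0,1,\dots$, up to the first $\zeta_i\ge\|X\|_F^2$.
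> 5. For each $i$ and each $1\le j\le J=O(\log(k\|X\|_F^2/(\epsilon\tau)))$, compute the block $\big[(\zeta_i-b)(\zeta_iI-YY^\top)^{-1}\big]^j\,YX^\top V$.
>
> **Output:** the rank-$k$ projection $\hat\Pi$ that minimizes $\|X-\hat\Pi X\|_F$, with range inside the span of $V$ and these blocks.

**Proposition 2.** *For any $X$, with high probability, Algorithm 1 achieves (2) in time $\tilde O\big(p\,nd\,(1+(\hat r/n)^{1/4}G^{-1/2})\big)$.*

**Proof.**

*Correctness.* Theorem 4 gives $|\hat\lambda-\sigma_k^2|\le0.06\,G\sigma_k^2$ and $\|Y\|^2\le(1-0.94\,G)\sigma_k^2$. Hence $\|Y\|^2\le b\le\sigma_k^2-G\hat\lambda/4$.

Let $u$ be one of the top $k$ left singular vectors, with singular value $\sigma$, and let $u^\perp=(I-VV^\top)u$. Projecting the equation $XX^\top u=\sigma^2u$ gives

$$(\sigma^2I-YY^\top)u^\perp=YX^\top V\,(V^\top u).$$

Some shift satisfies $(\zeta_i-b)/2\le\sigma^2-b\le\zeta_i-b$. For this shift, $\|(\zeta_i-\sigma^2)(\zeta_iI-YY^\top)^{-1}\|\le1/2$, so

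$$u^\perp=\sum_{j\ge1}(\zeta_i-\sigma^2)^{j-1}(\zeta_iI-YY^\top)^{-j}\,YX^\top V\,(V^\top u).$$

The remainder after $J$ terms has norm at most $2^{-J}$. The operator iterated in step 5 is a contraction, so errors from inexact solves accumulate additively. A solver accuracy polynomial in $2^{-J}G\sigma_k/\sigma_1$ therefore keeps $u$ within $2^{1-J}$ of the computed span.

If $Q$ projects onto that span, then

$$\|X-\hat\Pi X\|_F^2\le\|X-QX_k\|_F^2=\|X-X_k\|_F^2+\|(I-Q)X_k\|_F^2\le\|X-X_k\|_F^2+\epsilon\sigma_k^2 .$$

The same additive bound for the squared spectral norm follows from [19, Lemma 15].

*Runtime.* Maintain $Y_s=(I-V_sV_s^\top)X$ explicitly, at cost $O(nd)$ per step. Since $\sigma_j(Y_s)\le\sigma_j(X)$,

$$\|Y_s\|_F^2\le k\|Y_s\|^2+\|X-X_k\|_F^2=O\big(\hat r\,(\|Y_s\|^2+\tau)\big).$$

Steps 2 and 5 solve $\tilde O(p)$ systems. Each reduces to a system in some $\zeta I-Y_sY_s^\top$ with $\zeta-\|Y_s\|^2=\Omega(G(\|Y_s\|^2+\tau))$. By Theorem 3, each costs $\tilde O(nd(1+(\hat r/n)^{1/4}G^{-1/2}))$. All remaining work costs $\tilde O(p\,nd)$. ∎

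**Proof (of Theorem 2).** Take $p=\lceil Ck\log^7(nd)\rceil$. If $p\ge d$, a full SVD costs $\tilde O(ndk)$. Otherwise run Algorithm 1 with $G$ equal to the bound in Theorem 1.

The proof of Theorem 1 also showed $\sigma_k^2\ge n\mu_k/2$. Apply (3) to each column, with $B$ the projection onto the last $d-k$ eigenvectors of $\Sigma$. This gives $\|X-X_k\|_F^2\le Cn(r+t)\mu_k$ with high probability, so $\hat r=\tilde O(r)$. By Proposition 2 and $r\ge k$, the runtime is

$$\tilde O\Big(k\,nd\,\big(1+(r/n)^{1/4}\,n^{1/4}r^{1/12}k^{-1/3}\big)\Big)=\tilde O\big(nd\,k^{2/3}r^{1/3}\big).\qquad∎$$

## A Proofs

### A.1 Proofs from Section 3.2

**Proof (of Lemma 1).** All norms and inner products in this proof are those of $L^2$. Define

$$\mathcal Q_ig=e^{-w}\,\mathbb E_i[e^wg],\qquad\mathcal B=\sum_i(I-\mathcal Q_i).$$

By Cauchy–Schwarz and the hypothesis on $w$, each $\mathcal Q_i$ is a bounded idempotent. Multiplication by $e^{-w}$ is bounded, and

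$$\mathcal B(e^{-w}g)=e^{-w}\mathcal Lg\qquad\text{for all }g\in L^2.\tag{12}$$

*The numerical range.* Write $g=g_i'+g_i''$, where $g_i'$ is the orthogonal projection of $g$ onto the range of $\mathcal Q_i$. Then $\mathbb E_i[e^{-w}g_i'']=0$, and therefore

$$\mathcal Q_ig_i''=e^{-w}\,\mathbb E_i\Big[\Big(e^w-\frac{e^{-w}}{\mathbb E_ie^{-2w}}\Big)g_i''\Big].$$

The factor in parentheses has conditional second moment $\mathbb E_ie^{2w}-1/\mathbb E_ie^{-2w}$. By Cauchy–Schwarz, $\|\mathcal Q_ig_i''\|\le(L/\sqrt{n'})\|g_i''\|$.

Put $E(g)=\sum_i\|g_i''\|^2$. Since $\langle(I-\mathcal Q_i)g,g\rangle=\|g_i''\|^2-\langle\mathcal Q_ig_i'',g\rangle$, summing over $i$ gives

$$|\langle\mathcal Bg,g\rangle-E(g)|\le L\sqrt{E(g)}\,\|g\|.\tag{13}$$

*Relating $E$ to influence.* The function $g_i'$ is $e^{-w}$ times a function that does not depend on the $i$-th variable. By Jensen's inequality, $(\mathbb E_ie^{-w})^2\ge1/\mathbb E_ie^{2w}$, so $\operatorname{Var}_i(e^{-w})\le(L^2/n')\,\mathbb E_ie^{-2w}$. Hence $\|g-\mathbb E_ig\|\le\|g_i''\|+(L/\sqrt{n'})\|g\|$. Together with (13), this gives

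$$\operatorname{Inf}(g)\le2E(g)+2L^2\|g\|^2\le4\|\mathcal Bg\|\,\|g\|+4L^2\|g\|^2.\tag{14}$$

*A cutoff function.* Let $\Lambda=100t^2(\ell+L^2)$ and

$$\chi(\zeta)=\Big(\frac\Lambda{\Lambda+\zeta}\Big)^t,\qquad\psi(\zeta)=1-(1-\chi(\zeta))^{2^t}.$$

Let $\zeta$ be in the numerical range of $\mathcal B$. By (13), there is $E\ge0$ with

$$|\zeta-E|\le L\sqrt E\le\frac{\Lambda+E}{20t}.$$

In particular, $\zeta$ stays away from the pole $-\Lambda$, and $|\chi(\zeta)-\chi(E)|\le\chi(E)/10$. As $0<\chi(E)\le1$, it follows that $|1-\chi(\zeta)|\le1$. Consequently,

$$|\psi(\zeta)|\le\min\{2,\ 2^t|\chi(\zeta)|\}\le2\min\Big\{1,\Big(\frac{2\Lambda}{\Lambda+E}\Big)^t\Big\}.$$

Since $|\zeta|\le2(\Lambda+E)$, we get $|\zeta\psi(\zeta)|\le8\Lambda$. The Crouzeix–Palencia theorem gives $\|\mathcal B\psi(\mathcal B)\|\le20\Lambda$.

On $[0,\ell]$ we have $0\le1-\chi\le t\ell/\Lambda\le1/e$. Thus $\|\mathcal L(I-\psi(\mathcal L))P\|\le\ell\exp(-2^t)\|P\|\le\ell$.

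Identity (12) extends to the resolvents at $-\Lambda$, and hence to $\psi$. For $g=e^{-w}P$ it gives

$$\mathcal Bg=\mathcal B\psi(\mathcal B)g+e^{-w}\mathcal L(I-\psi(\mathcal L))P .$$

So $\|\mathcal Bg\|\le20\Lambda\|g\|+\ell$. Substituting into (14) proves the lemma. ∎

**Proof (of Lemma 2).** Fix all slots but one, arbitrarily, and let $H$ be the matrix obtained when that slot is empty. Filling it increases $w$ by $\beta=w(H+yy^\top/n)-w(H)\ge0$.

Fix $M\in\mathcal M$ and $\Delta>0$. Put

$$W=(M+\Delta I)^{-1},\qquad M'=M+\Delta I-yy^\top/n .$$

Suppose that

$$y^\top Wy\le\frac n2\qquad\text{and}\qquad y^\top W\Gamma Wy\le\frac{n\Delta}2\operatorname{tr}(\Gamma W^2).\tag{15}$$

Then $M'\succ0$, and the Sherman–Morrison formula gives

$$\operatorname{tr}(\Gamma M'^{-1})\le\operatorname{tr}(\Gamma W)+\Delta\operatorname{tr}(\Gamma W^2)\le\operatorname{tr}(\Gamma M^{-1}).$$

So $M'\in\mathcal M$, and

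$$w(H+yy^\top/n)\le\Psi(H+M+\Delta I)\le\Psi(H+M)+6qm^2\Delta .$$

We bound the probability that (15) fails using (3).

- For the first inequality, $\operatorname{tr}(\Gamma W)\le n/(8K^2)$, and we take $b=\|\Gamma\|/\Delta$.
- For the second, we take $b=\|\Gamma\|\operatorname{tr}(\Gamma W^2)$, which is at least $\operatorname{tr}(\Gamma W\Gamma W)$.

The total failure probability is at most $3\exp(-n\Delta/(16K^2\|\Gamma\|))$, uniformly in $M$. Letting $\Psi(H+M)$ tend to $w(H)$, we obtain

$$\Pr[\beta>u]\le3e^{-u/\beta_0},\qquad\beta_0=\frac{Cqm^2}{n\delta}.$$

This remains true for a random slot if we set $\beta=0$ when the slot is empty. By (9), $\beta_0\le C\delta/t\le1/10$. With $\beta'$ an independent copy of $\beta$,

$$\mathbb E_i[e^{2w}]\,\mathbb E_i[e^{-2w}]=\mathbb E\cosh\big(2(\beta-\beta')\big)\le1+C\beta_0^2 .$$

Finally, $n\beta_0^2=Cq^2m^4/\rho$. ∎

**Proof (of Lemma 3).**

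*Construction.* Since $f(z)=-1$, the function $g(h)=(1+f(h))/(z-h)$ is a polynomial of degree less than $2m$. By Jacobi's identity for complementary minors, the entries of

$$\det(I+uf(H))\,\big((I+uf(H))^{-1}\big)^{\wedge q}$$

are signed minors of $I+uf(H)$. So this matrix equals $\sum_ju^jW_j(H)$, where the entries of $W_j$ are polynomials of degree at most $2mj$ in the entries of $H$. Define

$$\tilde P=g(H)^{\wedge q}\sum_{j\le2q}W_j(H),\qquad P=\Pi_0^{\wedge q}\,\tilde P\,\Pi_0^{\wedge q}.$$

Then $P$ has degree at most $6qm$ in the entries of $H$, and hence as a function of the slots.

Write $h_i=\lambda_i(H)$ and $f_i=f(h_i)\ge0$, and abbreviate $e_j=e_j(f_1,\dots,f_d)$. In the orthonormal basis of wedge products of eigenvectors of $H$, the matrix $\tilde P$ is diagonal. Its entry at a $q$-element set $J$ is

$$\prod_{i\in J}\frac{1+f_i}{z-h_i}\;\sum_{j\le2q}e_j\big((f_i)_{i\notin J}\big).$$

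Without the restriction $j\le2q$, this would be the corresponding entry of $\det(I+f(H))R^{\wedge q}$. There are at most $d^q$ entries, and $|z-h_i|^{-1}\le m^2\le n$. Therefore

$$\|P\|_F\le(nd)^q\sum_{j\le3q}e_j,\qquad\big\|P-\det(I+f(H))Z^{\wedge q}\big\|_F\le(nd)^q\sum_{j>2q}e_j.\tag{16}$$

Put $\nu=e^{-t/2}$. Since $T_m(1+h_*)=\cosh(t/2)$, for large $C_1$ we have

- $f(h)\le(\nu/d)\,e^{\phi(h)}$ for $h\ge-2$;
- $f(h)\le\nu/d$ for $-2\le h\le h_*$;
- $e^{\phi(h)}\ge1/\nu$ for $h>h_*$.

On $\mathcal E$ all eigenvalues of $H$ are at least $-2$. We consider three cases.

*Case 1: $\mathcal A$ holds.* Then $h_q\le h_*$, so $f_i\le\nu/d$ for $i\ge q$. Hence

$$\det(I+f(H))\le(1+\nu/d)^de^{\Psi(H)}\le2e^w,$$

which proves $s\le2$. A set of more than $2q$ indices contains at least $q$ indices $i\ge q$. Thus

$$\sum_{j>2q}e_j\le\prod_{i<q}(1+f_i)\sum_{j\ge q}\nu^j\le4\nu^qe^w .$$

By (16), $\|F-e^{-w}P\|_F\le(4nd\nu)^q\le1/(2n)$.

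*Case 2: $\mathcal E$ holds but $\mathcal A$ fails.* Now $F=0$, and $\lambda_q(H+M)>h_*$ for every $M\in\mathcal M$. For each such $M$ and each $j\le3q$,

$$e_j\le\nu^j\exp\Big(\sum_{i\le j}\phi(\lambda_i(H+M))\Big)\le\nu^j\,\nu^{\max\{q-j,0\}}\,e^{\Psi(H+M)}\le\nu^qe^{\Psi(H+M)} .$$

Taking the infimum over $M$ and using (16) gives $\|e^{-w}P\|_F\le(4nd\nu)^q\le1/(2n)$.

*Case 3: $\mathcal E$ fails.* Again $F=0$. By (6), $h_i\ge-2/\delta$, so $f_i\le(4/\delta)^{2m}e^{\phi(h_i)}\le n^me^{\phi(h_i)}$. Then (16) and (9) give

$$\|e^{-w}P\|_F\le(4nd)^q(dn^m)^{3q}\le e^{qmt}\le e^{\rho/t}.$$

By (7), this case contributes at most $2e^{2\rho/t-c\rho}\le1/(2n^2)$ to the squared $L^2$ error.

Together, the three cases give $\|F-e^{-w}P\|_{L^2}\le1/n$.

*The norm of $P$.* We always have $f_i\le(2+2\|H\|)^{2m}$ and $\|H\|\le2/\delta+\frac1n\sum_i\|y_i\|^2$. By (3) and (6), the $L^j$ nor$ of $2+2\|H\|$ is at most $Cjn$ for every $j\ge1$. Using this in (16) with $j=12qm$ gives $\log\|P\|_{L^2}\le qmt\le n\le2^t$. ∎

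### A.2 Proofs from Section 3.3

**Proof (of Lemma 4).** By the Sherman–Morrison formula,

$$Z'=Z+\kappa\,gg^\top,\qquad g=\Pi_0Ry,\qquad\kappa=\frac1{n-y^\top Ry}.$$

*The coefficient $\kappa$.* On $\mathcal A$ there are $M\in\mathcal M$ and $Y\succeq0$ of rank less than $q$ with $H+M\preceq h_*I+Y$. Let $\tilde R=(zI-H+Y)^{-1}$. By (10), $(\operatorname{Re}z)I-H+Y\succeq M$, and so $|y^\top\tilde Ry|\le y^\top M^{-1}y$.

The difference $R-\tilde R$ has rank less than $q$ and norm at most $2m^2$. Using its singular value decomposition and then (9), we get

$$\mathbb E|y^\top Ry|\le\operatorname{tr}(\Gamma M^{-1})+2qm^2\|\Gamma\|\le n.\tag{17}$$

*The minors.* Since $Z$ is complex symmetric, it has a Takagi factorization $Z=U\operatorname{diag}(\sqrt{s_i})\,U^\top$ with $U$ unitary and $0\le s_i\le m^4$. In this proof write $e_j=e_j(s_1,\dots,s_d)$, so that $e_1=\|Z\|_F^2$ and $e_q=\|Z^{\wedge q}\|_F^2$. For $1\le j\le q$,

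$$(e_1-qm^4)\,e_{j-1}\le je_j\le e_1e_{j-1}.\tag{18}$$

As $e_1\ge8qm^4$, this gives $m^4e_{j-1}\le e_j/4$. We draw two consequences.

- Deleting any two of the $s_i$ leaves a value of $e_{q-1}$ that is at least $e_{q-1}-2m^4e_{q-2}\ge e_{q-1}/2$.
- Since $\sigma_1(Z')\le m^2$ and $\sigma_{j+1}(Z')\le\sigma_j(Z)$, we have $\|Z'^{\wedge q}\|_F^2\le e_q+m^4e_{q-1}\le2e_q$.

Put $\gamma=U^*g$. The change of basis $B\mapsto U^*B\bar U$ acts isometrically on matrices of minors. It makes $Z^{\wedge q}$ diagonal and sends $Z'$ to $\operatorname{diag}(\sqrt{s_i})+\kappa\gamma\gamma^\top$.

Let $j\ne l$, and let $J$ be a set of $q-1$ other indices. The minor of the latter matrix with rows $J\cup\{j\}$ and columns $J\cup\{l\}$ equals $\pm\kappa\gamma_j\gamma_l\prod_{i\in J}\sqrt{s_i}$. These off-diagonal entries are orthogonal to $Z^{\wedge q}$. Hence the angle $\theta$ between the complex lines spanned by $Z^{\wedge q}$ and $Z'^{\wedge q}$, taken to be $\pi/2$ if $Z'^{\wedge q}=0$, satisfies

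$$\sin^2\theta\ge\frac{|\kappa|^2e_{q-1}}{4e_q}\sum_{j\ne l}|\gamma_j|^2|\gamma_l|^2\ge\frac{q|\kappa|^2}{4e_1}\sum_{j\ne l}|\gamma_j|^2|\gamma_l|^2,\tag{19}$$

where the last step uses (18).

*Many coordinates of $\gamma$ are large.* By (6), $\mathbb E\,gg^*=\Pi_0R\Gamma R^*\Pi_0\succeq ZZ^*/(8\delta)$. So $\mathbb E|\gamma_j|^2\ge s_j/(8\delta)$.

Call $j$ *active* if $|\gamma_j|^2\ge s_j/(16\delta)$. Sub-Gaussianity gives $\mathbb E|\gamma_j|^4\le C(\mathbb E|\gamma_j|^2)^2$. By the Paley–Zygmund inequality, each index is active with probability at least some $c_0=c_0(K)>0$.

The sum of $s_j$ over the active indices lies in $[0,e_1]$ and has mean at least $c_0e_1$. It is therefore at least $c_0e_1/2$ with probability at least $c_0/2$. No independence among the $\gamma_j$ is needed here. On this event, since $e_1\ge4m^4/c_0$,

$$\sum_{j\ne l}|\gamma_j|^2|\gamma_l|^2\ge\frac1{(16\delta)^2}\cdot\frac{c_0e_1}2\Big(\frac{c_0e_1}2-m^4\Big)\ge\frac{c\,e_1^2}{\delta^2}.$$

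By (17) and Markov's inequality, $|\kappa|\ge c/n$ except with probability $c_0/4$. So with probability at least $c_0/4$, (19) gives

$$\sin^2\theta\ge\frac{c\,q\,e_1}{n^2\delta^2}=\frac{c\,q\,\|Z\|_F^2}{n\rho}.$$

The minimum in the lemma equals $\|Z^{\wedge q}\|_F^2\sin^2\theta$, and taking the expectation completes the proof. ∎
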